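# The space complexity of empirical tail dependence coefficients for high-dimensional data streams

Claude

*Autonomous unpublished manuscript*

**Summary.** This article determines how much memory is needed to approximate empirical tail dependence coefficients in one pass over a $d$-variate data stream. For the coefficients of $m$ variables at a time, at any level and with error $\epsilon$, the answer is
$$\frac d\epsilon\Big(m+\min\{d^{(m-1)/2},\,1/\epsilon\}\Big)$$
up to logarithmic factors. This holds whenever $m$ is bounded or $1/\epsilon$ is at most polynomial in $d$. In particular, the whole tail dependence matrix fits in about $d^{3/2}/\epsilon$ words, whereas the single $d$-variate coefficient needs nearly quadratic memory. For that coefficient, with fixed $\epsilon$ and stream length $n$, the optimum is $d^2\log n/(\epsilon\log^3d)$ words up to a power of $\log\log n$. The lower bounds apply to all randomised algorithms.

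## 1 Introduction

Network monitors and sensor arrays record many variables at once, for longer than the records can be kept. Statistics must then be computed from a small summary that is updated as each observation arrives. Such summaries are well understood for quantiles (Greenwald and Khanna, 2001), and Gregory (2018) constructed one for the bivariate empirical copula. Gregory and Jana (2019) refined it in the tails, so that tail dependence coefficients are approximated with an error that does not grow with the stream. They observed that the natural extension of their structure takes memory exponential in the dimension, and suggested working with pairs of variables instead. Since much of extreme value statistics now concerns many variables (Engelke and Ivanovs, 2021; Bücher et al., 2026), one would like to know what either route must cost.

Standard tools give two methods for the coefficients of $m$ out of $d$ variables. One keeps a separate summary for every set of $m$ variables, at a cost of order at least $\binom dm/\epsilon$. The other samples observations and locates each marginal threshold with a relative-error quantile summary of accuracy $\epsilon/m$ (Cormode et al., 2023; Gribelyuk et al., 2025; Domes and Veselý, 2026). It costs about $dm/\epsilon+d/\epsilon^2$.

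The closest lower bounds concern itemset frequencies in binary data. Liberty et al. (2016) show that, when $\epsilon$ is not too small, nearly $d/\epsilon^2$ bits are needed to answer each query. Their larger bounds require all itemsets to be answered simultaneously. We know of no earlier bound superlinear in $d$ for a single coefficient at fixed accuracy.

Theorem 1 below gives matching upper and lower bounds. It has three main consequences.

* For pairs, both standard methods can be beaten by a polynomial factor. At $\epsilon=1/d$ they cost $d^3$, and the optimum is $d^{5/2}$.
* The $d$-variate coefficient needs nearly $d^2/\epsilon$ words, even to decide whether it is zero or larger than $2\epsilon$. The cause is that the marginals are unknown. At fixed accuracy, nearly linear memory suffices for data in random order, but one change point restores the quadratic cost.
* The optimum is nevertheless smaller, by a factor of about $\log^3d$, than the cost of $d$ quantile summaries of accuracy $\epsilon/d$.

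Sec. 2 defines the problem and states the main theorem. Sec. 3 describes two summaries, and Sec. 4 bounds their error. Sec. 5 proves the lower bounds. The marginal summary used throughout is analysed in the Appendix.

## 2 Multivariate empirical copulas and tail dependence

A stream consists of at most $n$ rows $x_i=(x_{i1},\dots,x_{id})$. Each entry is an integer in $[0,2^w)$, where $w=\lceil3\log n\rceil$, and a *word* is $w$ bits. Logarithms are to base 2. The entries within a column are distinct. Write $\rho_j(y)=\#\{i:x_{ij}\le y\}$ for the rank function of column $j$.

For a set $A$ of columns and a level $k$ not exceeding the stream length, put
$$N_A(k)=\#\{i:\rho_j(x_{ij})\le k\text{ for all }j\in A\},\qquad \hat\lambda_A(k)=N_A(k)/k .$$
For a stream of length $n$ with empirical copula $\hat C_A$, this is $\hat\lambda_A(k)=\hat C_A(k/n,\dots,k/n)/(k/n)$. When $|A|=2$ it is the lower tail dependence function of Gregory and Jana (2019). Upper tails are treated by reversing the order of every column.

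### 2.1 Tail dependence summaries for streaming data

An *$\epsilon$-accurate summary of order $m$* is a randomised one-pass algorithm with the following property. For every fixed stream, every $A$ with $|A|=m$ and every level $k$, it returns $\tilde N$ with
$$P\big(|\tilde N-N_A(k)|\le\epsilon k\big)\ge2/3 .$$
The query $(A,k)$ is posed after the stream. Medians of independent copies reduce the failure probability exponentially. The size of a summary is the largest number of words that it keeps between rows. Let $\mathcal S$ be the smallest possible size.

Throughout, $2\le m\le d$, $0<\epsilon\le1/8$ and $n\ge(d/\epsilon)^3$. For upper bounds we may assume that $n$ exceeds a large constant, since otherwise the stream can be stored.

**Theorem 1.** *(a) Fix an integer $\kappa\ge2$, and suppose that $m\le\kappa$ or $\epsilon\ge d^{-\kappa}$. Then, up to a factor $(\log n)^{O_\kappa(1)}$,*
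$$\mathcal S=\frac d\epsilon\Big(m+\min\{d^{(m-1)/2},\,1/\epsilon\}\Big).$$
*(b) There are absolute constants $c,C,m_0>0$ such that, for $m\ge m_0$ and $\epsilon\ge(\log^3m)/m$,*
$$c\,\frac{dm\log n}{\epsilon\log^3m}\;\le\;\mathcal S\;\le\;C\,\frac{dm\log n}{\epsilon\log^3m}\,(\log\log n)^6 .$$

The case $m=2$ is the tail dependence matrix. In the case $m=d$ there is only one set $A$.

## 3 Estimation of tail dependence for high-dimensional streams

Both summaries keep one structure for each *scale* $K=1,2,4,\dots$ below $2n$. A query at level $k$ uses the scale with $K/2<k\le K$.

### 3.1 Components of the summaries

The first component locates marginal thresholds.

**Lemma 1.** *For $0<\delta\le1$ there is a summary of one column, of size $O(\delta^{-1}w\log w)$ words, with the following property. With probability at least $1-n^{-2}$, it returns for every level $k$ values $a,b$ such that*
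$$(1-\delta)k\le\rho(a)\le k\le\rho(b)\le(1+\delta)k .$$

We call this a *$\delta$-marginal summary*. The summary of Domes and Veselý (2026) would serve for Theorem 1(a), but its additional factor $\log(1/\delta)$ is too large for Theorem 1(b).

The second component is a *tail sample with parameter $M$*, a coordinated sample in the spirit of Cohen (1997). At scale $K$, each row is *marked* with probability $\pi=\min(1,M/K)$. Each column $j$ keeps a list of its $8M$ smallest marked entries, with their row numbers. Its *cut-off* $\tau_j$ is the largest listed value if the list is full, and $2^w-1$ otherwise. Cut-offs never increase.

The third component is a *hold counter with threshold $s$*, a variant of the sample-and-hold rule of Estan and Varghese (2003). It counts only marked rows until it has seen $s$ of them, and then counts every later row. Its value is the first count divided by $\pi$, plus the second count.

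### 3.2 A summary for small orders

Sampling is accurate for boxes that contain few rows, and few boxes contain many rows. The summary therefore keeps explicit counters only for the latter. Let
$$s=wd^{m-1},\qquad M=\lceil C_m\,w^m\sqrt{sw}/\epsilon\rceil,$$
with $C_m$ a large constant. Keep an $\epsilon/(2m)$-marginal summary of every column, and a tail sample with parameter $M$ and independent marks.

A *dyadic box* on an $m$-set $A$ is a product $\prod_{j\in A}I_j$ of dyadic intervals. It is *live* if $I_j\subseteq[0,\tau_j]$ for all $j\in A$. A live box has always been live, and its marked rows can be read from the lists.

*Inserting.* Update the marginal summaries and the lists. Then update a hold counter with threshold $s$ for every live box containing the new row. Until a box has $s$ marked rows its counter takes no memory, since the lists determine it. Counters of boxes that are no longer live are deleted.

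*Querying.* Obtain the lower thresholds $a_j$, $j\in A$, from the marginal summaries. Partition $\prod_{j\in A}[0,a_j]$ into at most $w^m$ dyadic boxes, and return the sum of their counters.

### 3.3 A summary for large orders

Errors in the $m$ thresholds can add up, which is why the standard method locates each one with accuracy $\epsilon/m$. Here only a random subset of the columns receives such accuracy, as in precision sampling (Andoni et al., 2011). The effect of the other columns is extrapolated.

Suppose that $m$ exceeds a large absolute constant, and put $\Lambda=\log m$. Set
$$t=\Big\lfloor\frac{\Lambda}{40\log\Lambda}\Big\rfloor,\qquad p=\frac{8\ln\Lambda}{t},\qquad q=\Lambda^{-2},$$
$$\delta_2=\frac{\epsilon}{20m},\qquad\delta_1=\frac tp\,\delta_2,\qquad\delta_0=\Lambda^3\delta_2 .$$
Then $p<1/2$ and $\delta_2\le\delta_1\le\delta_0\le1$. Put each column in $J_1$ independently with probability $p$. Put each member of $J_1$ in $J_2$ independently with probability $q$. The summary gives up if $|J_1|>50pd$ or $|J_2|>50pqd$.

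*Inserting.* Every column updates a $\delta_0$-marginal summary. Columns in $J_1$ also update a $\delta_1$-marginal summary, and columns in $J_2$ also update a $\delta_2$-marginal summary. Finally, update a tail sample whose parameter $M$ is the least power of two above $1000(\epsilon^{-2}+\sqrt m/\epsilon)$. Its marks are given by a four-wise independent hash of the row number.

*Querying.* Let $a_j^0,b_j$ be the outputs of the $\delta_0$-summary at level $k$. For $e=1,2$ and $j\in J_e$, let $a_j^e$ be the larger of $a_j^{e-1}$ and the lower output of the $\delta_e$-summary. With $L\sim\mathrm{Bin}(t,p)$, define
$$h(v)=\Big(-\frac{1-p}{p}\Big)^vP(L\ge v),\qquad v=0,1,2,\dots$$

Call row $i$ a *candidate* if $x_{ij}\le b_j$ for all $j\in A$. For a candidate, let $E_i=\{j\in A\cap J_1:x_{ij}>a_j^1\}$. If $E_i\not\subseteq J_2$, put $\xi_i=0$. Otherwise let $v_i=\#\{j\in E_i:x_{ij}>a_j^2\}$ and $u_i=|E_i|-v_i$, and put
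$$\xi_i=q^{-|E_i|}\,h(v_i)\,1\{u_i\le t\}.$$
The marked candidates are read from the lists, and the answer is
$$\tilde N=\pi^{-1}\sum_{\text{marked candidates }i}\xi_i .\tag{1}$$

Columns interact only at query time. This summary therefore also handles components that arrive at different times, a case left aside by Gregory and Jana (2019), provided that each entry carries its row number.

## 4 Theoretical analysis of the approximations

Two preliminary bounds are needed before the errors of the summaries can be bounded.

### 4.1 The error of a hold counter

Suppose that rows are marked independently with probability $\pi$. Fix a family of $n^{O(1)}$ sets of rows. With probability at least $1-n^{-3}$, every set $F$ in the family satisfies
$$\big|z-\pi|F|\big|\le C\sqrt{w(z+w)},\tag{2}$$
where $z$ is its number of marked rows. Indeed, Bernstein's inequality and a union bound give $|z-\pi|F||\le\sqrt{2\pi|F|\lambda}+\lambda$ with $\lambda=O(w)$. This implies $\pi|F|\le2z+4\lambda$, and (2) follows.

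We apply (2) to all sets consisting of the rows that arrive during a time interval and lie in a box on a bounded number of columns. The error of a hold counter comes only from its first phase, which is such a set with $z\le s$. For $s\ge w$, every counter therefore has error
$$O(\sqrt{sw}/\pi).\tag{3}$$
If $\pi=1$ the counters are exact.

### 4.2 Extrapolating from a sample of columns

The weights $h$ are smoothed Good–Toulmin weights, of the kind used for unseen species by Efron and Thisted (1976) and Orlitsky et al. (2016). We need the following form of their bias bound.

**Lemma 2.** *One has $h(0)=1$, $|h|\le2^t$, and $h(v)=0$ for $v>t$. The function $\phi(x)=E\,h(\mathrm{Bin}(x,p))$ satisfies $|\phi(x)|\le\Lambda^{-3}$ for every integer $x\ge1$.*

*Proof.* The first claims follow from the definition and $P(L\ge v)\le\binom tvp^v$. For $x\ge1$,
$$\phi(x)=(1-p)^x\,E\sum_{v\le L}(-1)^v\binom xv=(1-p)^x\,E\Big[(-1)^L\binom{x-1}{L}\Big].$$
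For complex $|z|\le1$ and $y=(1-p)z$, summation gives
$$\sum_{x\ge1}\phi(x)z^x=\frac y{1-y}\,E\Big[\Big(\frac{-y}{1-y}\Big)^L\Big]=\frac y{1-y}\Big(\frac{(1-p)(1-z)}{1-y}\Big)^t .$$
On $|z|=1$ we have $|1-y|^2=p^2+(1-p)|1-z|^2$. The right side thus has modulus at most $p^{-1}(1-p)^{t/2}\le\Lambda\cdot\Lambda^{-4}$. Cauchy's estimate bounds every coefficient by the same quantity. ∎

### 4.3 Bounding the error of the approximations

**Theorem 2.** *For fixed $m$, the summary of Sec. 3.2 has size $\epsilon^{-1}d^{(m+1)/2}(\log n)^{O(m)}$. With probability $1-O(1/n)$, it answers all queries $(A,k)$ with error at most $\epsilon k$.*

*Proof.* At most $8M$ marked rows lie in live boxes on a given $A$, and each lies in $(w+1)^m$ dyadic boxes on $A$. Hence at most $8M(w+1)^m/s$ counters are stored for $A$. One scale takes $O_m(dM+d^mMw^m/s)=O_m(dMw^{m-1})$ words. Summing over scales and adding the marginal summaries gives the size bound.

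Suppose that Lemma 1 holds for all columns and that (2) holds at all scales. At most $K$ entries of column $j$ lie in $[0,a_j]$, so by (2) fewer than $8M$ of them are marked. Thus $a_j\le\tau_j$, and all boxes used by the query are live. By (3) their total error is $O_m(w^m\sqrt{sw}\,K/M)$, which is at most $\epsilon k/2$ when $C_m$ is large. The number of rows in $\prod_{j\in A}[0,a_j]$ differs from $N_A(k)$ by at most $m\cdot\epsilon k/(2m)=\epsilon k/2$. ∎

**Theorem 3.** *For every $2\le m\le d$,*
$$\mathcal S=O\Big(\frac{dm\log n}{\epsilon\log^3m}(\log\log n)^6+\frac{d\log n}{\epsilon^2}\Big).$$

*Proof.* We analyse the summary of Sec. 3.3. Only $|A|\le m$ will be used, so a small $m$ may be replaced by a large constant.

*Size.* The marginal summaries take
$$O\Big(\frac{d\,w\log w}{\delta_2}\Big[\Lambda^{-3}+\frac{p^2}{t}+pq\Big]\Big)$$
words, and the bracket is $O(\Lambda^{-3}\log^5\Lambda)$. The tail samples take $O(dM\log n)$ words. Both are within the stated bound.

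*Set-up.* Imagine that all three marginal summaries are run on every column, independently of $J_1$, $J_2$ and the marks. Condition on their outputs. Except with probability $3d/n^2$,
$$(1-\delta_e)k\le\rho_j(a_j^e)\le k\le\rho_j(b_j)\le(1+\delta_0)k\qquad(e=0,1,2).\tag{4}$$
There are then at most $2k$ candidates. For a candidate $i$, define three subsets of $A$:
$$B_i=\{j:x_{ij}>a_j^0\},\qquad U_i=\{j:a_j^1<x_{ij}\le a_j^2\},\qquad V_i=\{j:x_{ij}>a_j^2\}.$$
By (4), each column belongs to at most $2\delta_0k$ of the sets $B_i$, and to at most $\delta_1k$ of the sets $U_i$.

The variable $\xi_i$ depends only on which columns of $B_i$ belong to $J_1$ and $J_2$. It equals 1 if $B_i$ is empty. It vanishes unless $u_i,v_i\le t$, so
$$|\xi_i|\le2^tq^{-2t}\le\Lambda^{5t}\le m^{1/8}.\tag{5}$$
Let $X=\sum_i\xi_i$, summed over all candidates. The error of (1) has three parts:
$$\tilde N-N_A(k)=\underbrace{EX-N_A(k)}_{\rm(A)}+\underbrace{X-EX}_{\rm(B)}+\underbrace{\tilde N-X}_{\rm(C)} .$$

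*Bounding (A).* Given $J_1$, the event $E_i\subseteq J_2$ has probability $q^{|E_i|}$. The counts $|U_i\cap J_1|$ and $|V_i\cap J_1|$ are independent binomials. Therefore
$$E\xi_i=\phi(|V_i|)\,P\big(\mathrm{Bin}(|U_i|,p)\le t\big).$$
If $V_i$ is empty, Markov's inequality puts this within $p|U_i|/t$ of 1. Otherwise Lemma 2 puts it within $\Lambda^{-3}$ of 0, and there are at most $2m\delta_0k$ such candidates. By (4), the number of candidates with $V_i$ empty is within $m\delta_2k$ of $N_A(k)$. Hence
$$|{\rm(A)}|\le\frac pt\,m\delta_1k+2\Lambda^{-3}m\delta_0k+m\delta_2k=4m\delta_2k=\epsilon k/5 .$$

*Bounding (B).* The variables $\xi_i$ and $\xi_{i'}$ are independent unless $B_i$ meets $B_{i'}$. This happens for at most $m(2\delta_0k)^2$ ordered pairs. By (5),
$$\operatorname{Var}X\le m^{5/4}(2\delta_0k)^2\le\Lambda^6m^{-3/4}\epsilon^2k^2 .$$

*Bounding (C).* The marks are pairwise independent. Given $J_1$ and $J_2$, term (C) has mean zero and variance at most
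$$\frac KM\sum_i\xi_i^2\le\frac{2k}M\big(2k+2m^{5/4}\delta_0k\big)\le\Big(\frac1{250}+\Lambda^3m^{-1/4}\Big)\epsilon^2k^2 .$$

*Overall bound.* For large $m$, the sum (B) + (C) has variance at most $\epsilon^2k^2/100$. By Chebyshev's inequality, the error of (1) exceeds $\epsilon k$ with probability at most $1/64$.

It remains to check that (1) can be computed. The number of marks among the $2K$ smallest entries of a column has mean at most $2M$ and fourth central moment at most $14M^2$. It exceeds $8M$ with probability at most $1/(90M^2)\le1/(90m)$. So, except with probability $1/90$, the lists contain the entries in $A$ of all marked candidates. The summary gives up with probability at most $2/50$. These failure probabilities sum to less than $1/3$. ∎

## 5 Lower bounds on space-memory

Notation in this section is local. Entries are specified by *nominal values* in $[0,n^2)$. A nominal value $y$ in row $i$ stands for $ny+i-1$, so the entries in each column are distinct.

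### 5.1 Hidden groups of columns

Nisan and Szegedy (1994) proved that a real polynomial that is within $1/3$ of the indicator of $\mathbf 0$ everywhere on $\{0,1\}^r$ has degree at least $\sqrt{r/6}$. Take $r=7t^2$. Linear programming duality gives a function $\psi$ on $\{0,1\}^r$ that is orthogonal to all polynomials of degree at most $t$, with $\sum|\psi|=1$ and $\psi(\mathbf 0)>1/3$. As in Bogdanov et al. (2016), put $\mu_1=2\psi_+$ and $\mu_0=2\psi_-$. These are probability laws with equal moments up to degree $t$, and
$$\mu_0(\mathbf 0)=0,\qquad\mu_1(\mathbf 0)>2/3.\tag{6}$$

The next lemma follows the Fourier method for hidden matching problems (Gavinsky et al., 2008; Verbin and Yu, 2011). Random masks appear in Chou et al. (2024), and connections with polynomial degree in Doriguello and Montanaro (2020) and Bun et al. (2026). Here we need groups of growing size, and a bound in terms of information.

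**Lemma 3.** *There is a constant $c>0$ such that the following holds for all large $D$. Put $t=\lceil4\log D\rceil$, $r=7t^2$ and $g=\lfloor D/(2r)\rfloor$. Let $Z$ be uniform on $\{0,1\}^D$, and let $Q$ be a random variable with mutual information $I(Z;Q)\le cD/\log D$.*

*Independently of $(Z,Q)$, draw uniformly random disjoint $r$-sets $G_1,\dots,G_g\subseteq\{1,\dots,D\}$ and independent masks $Y_1,\dots,Y_g\sim\mu_\beta$. Put $W_a=Z_{G_a}\oplus Y_a$. Then the laws of $(Q,G,W)$ for $\beta=0$ and $\beta=1$ are within $1/10$ in total variation.*

*Proof.* Let $f_Q(z)=2^DP(Z=z\mid Q)$ and $\Delta=tD/(32r)$. The variable $\log f_Q(Z)$ has mean $I(Z;Q)$. Its negative part has mean at most 1, because $x\log(1/x)\le1$. Hence, for small $c$,
$$P\big(f_Q(Z)>2^\Delta\big)\le\frac{I(Z;Q)+1}{\Delta}\le\frac1{20}.$$
Discard this event and fix $Q$. Then $Z$ has a sub-probability density $f\le2^\Delta$ with respect to the uniform law. It suffices to show that the two resulting measures for $(G,W)$ have $L^1$ distance $o(1)$, uniformly in $f$.

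Change the masks from $\mu_0$ to $\mu_1$ one at a time. In step $a$, fix the other groups and reveal $Z$ on their union. This can only increase the distance. Revealed values on which the restriction of $f$ has mean at most $2^{-\Delta}$ contribute at most $2^{1-\Delta}$ in total. For any other revealed value, the remaining bits have a conditional probability density $\varphi\le2^{2\Delta}$.

Put $\theta=8r/D\le1$. The Bonami–Beckner inequality (O'Donnell, 2014, Chapter 9) is the first step in
$$\sum_T\theta^{|T|}\hat\varphi(T)^2\le\|\varphi\|_{1+\theta}^2\le2^{4\Delta\theta}=2^t .\tag{7}$$

Given $G_a$, the density of $W_a$ has Fourier coefficients $\hat\varphi(T)E_{\mu_\beta}\chi_T$ for $T\subseteq G_a$, where $\chi_T$ is the parity character. For $|T|\le t$ they do not depend on $\beta$. By Parseval's identity, the $L^1$ distance between the two densities is at most
$$2\Big(\sum_{T\subseteq G_a,\;|T|>t}\hat\varphi(T)^2\Big)^{1/2}.$$
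The set $G_a$ is a uniform $r$-subset of at least $D/2$ positions, so $P(T\subseteq G_a)\le(\theta/4)^{|T|}$. By (7) and Jensen's inequality, the average distance is at most $2(4^{-t}2^t)^{1/2}\le2/D^2$. The $g$ steps contribute at most $g(2^{1-\Delta}+2/D^2)=o(1)$. ∎

### 5.2 The cost of unknown marginals

**Theorem 4.** *For $m\ge m_0$, every $\epsilon$-accurate summary of order $m$ uses*
$$\Omega\Big(\frac{dm\log^2n}{\epsilon\log^3m}\Big)\text{ bits}.$$
*This holds even if it need only distinguish $\hat\lambda_A(k)=0$ from $\hat\lambda_A(k)>2\epsilon$.*

*Proof.* Let $D=\lfloor(m-1)/2\rfloor$, and take $g$ from Lemma 3. Fix $\lfloor d/m\rfloor$ disjoint $m$-sets of columns. In each set, label $2D$ *data columns* by pairs $(j,\sigma)\in\{1,\dots,D\}\times\{0,1\}$. Call the remaining one or two columns *gates*. Unspecified entries are arbitrary.

*The first segment.* Put $\delta=8\epsilon/g$, $L=\lfloor\log n\rfloor$ and $H=\lfloor\delta^{-1}\ln(\delta n/4)\rfloor$. Since $\delta n/4\ge n^{2/3}$, we have $H=\Omega(g\epsilon^{-1}\log n)$. The segment consists of cells $e=1,\dots,H$. Cell $e$ has $\nu_e$ rows, where
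$$\nu_e=\lfloor\delta S_e\rfloor+1,\qquad S_e=\nu_1+\dots+\nu_{e-1}.$$
As $S_{e+1}\le(1+\delta)S_e+1$, the segment has at most $\exp(\delta H)/\delta\le n/4$ rows.

For each chosen set $A$, each cell $e$ and each $1\le\ell\le L$, draw an independent uniform vector $Z^{A,e,\ell}\in\{0,1\}^D$. In column $(j,\sigma)$ of $A$, the rows of cell $e$ have nominal value $2^{L+1}e+2v$. Here $v$ has binary digits
$$Z_j^{A,e,1}\oplus\sigma,\ \dots,\ Z_j^{A,e,L}\oplus\sigma,$$
most significant first. In the gates these rows have the *top* value $2^{L+1}(H+1)$.

Suppose that the summary has $b$ bits. Order the triples $(A,e,\ell)$ lexicographically. For each triple, let $Q$ consist of the algorithm's coins, its state after this segment, and the vectors of all earlier triples. As in augmented indexing (Miltersen et al., 1998), the chain rule gives a triple for which $Z=Z^{A,e,\ell}$ satisfies
$$I(Z;Q)\le\frac{b}{\lfloor d/m\rfloor HL}.\tag{8}$$
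Fix this triple, and write $\nu=\nu_e$, $S=S_e$ and $k=S+g\nu$.

*The second segment.* Draw $G$, $Y$ and $W$ as in Lemma 3. For $j\in G_a$, write $Y_j$ and $W_j$ for the corresponding bits of $Y_a$ and $W_a$. The following rows can be constructed from $(Q,G,W)$.

* For each $a$, append $\nu$ *probe rows*. For $j\in G_a$, their value in column $(j,1\oplus W_j)$ is $2^{L+1}e+2v^*-1$. The digits of $v^*$ are the first $\ell-1$ digits of that column's $v$, then a one, then zeros. In all other columns of $A$ their value is 0.
* Append $S$ *filler rows*, with value 1 in the gates and the top value in the data columns.

Since $g\nu\le S+g$, the whole stream has at most $n$ rows.

*The count.* Rows of the first segment have rank above $k$ in the gates. Filler rows have rank above $k$ in the data columns. So only probe rows can contribute to $N_A(k)$. Their zero entries all have rank at most $g\nu\le k$.

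Consider the probes of group $a$ in column $(j,1\oplus W_j)$, where $j\in G_a$. Below them lie the $S$ rows of earlier cells and the $(g-1)\nu$ other probes. Digit $\ell$ of cell $e$ in this column is $Z_j\oplus1\oplus W_j=1\oplus Y_j$. The $\nu$ rows of that cell therefore lie below the probes exactly when $Y_j=1$. Thus these probes all have rank at most $k$ if $Y_j=0$, and all have rank above $k$ otherwise. It follows that
$$N_A(k)=\nu\cdot\#\{a:Y_a=\mathbf 0\}.$$

By (6), this is zero if $\beta=0$. If $\beta=1$, it is at least $g\nu/2$ with probability $1-o(1)$. Moreover $g\nu>8\epsilon S$ and $\epsilon\le1/8$ give $g\nu/2>2\epsilon k$.

Running the algorithm on the second segment and testing whether $\tilde N>\epsilon k$ therefore distinguishes the two laws of $(Q,G,W)$ with advantage $1/3-o(1)$. Lemma 3 and (8) now give
$$b\ge\Big\lfloor\frac dm\Big\rfloor HL\,\frac{cD}{\log D}=\Omega\Big(\frac dm\cdot\frac{m\log n}{\epsilon\log^2m}\cdot\log n\cdot\frac m{\log m}\Big).\qquad∎$$

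### 5.3 The cost of the dependence structure

The second lower bound is a reconstruction argument, as in Liberty et al. (2016). It uses Fourier queries in the manner of Dwork and Yekhanin (2008). Ordered data allow many binary tables to be stacked along the diagonal, and this produces the exponent $(m+1)/2$.

**Theorem 5.** *For every integer $1\le r\le m-1$, an $\epsilon$-accurate summary of order $m$ uses at least $c_r\,d\epsilon^{-1}\min\{d^{r/2},1/\epsilon\}$ bits, where $c_r>0$ depends only on $r$.*

*Proof.* Put $\eta=10\cdot3^{r+1}\epsilon$ and $\ell=\max(0,\lfloor\log(d/(2r))\rfloor)$. If $\eta\le1$, let $B$ be the largest power of two not exceeding $\min(2^{r\ell},\eta^{-2})$, and let $H=\lfloor1/(\eta\sqrt B)\rfloor$. If $\eta>1$, let $B=H=1$. In both cases
$$R:=\lfloor d/2\rfloor HB=\Omega_r\big(d\epsilon^{-1}\min\{d^{r/2},1/\epsilon\}\big).$$

*The tables.* Form $H$ binary tables, numbered from 0, each with $B$ rows indexed by $z\in\{0,1\}^{\log B}$. Split the bits of $z$ into $r$ chunks of at most $\ell$ bits. Assign one column to each non-empty parity within a chunk. This uses at most $d/2$ columns. Fill $\lfloor d/2\rfloor$ further columns with independent fair bits, and any remaining columns with zeros. Stream these $k=HB$ rows, giving a bit $x$ of table $e$ the nominal value $3e+2x$.

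*Counting queries.* Take a table $e$ and a non-empty set $T$ of at most $m$ columns. For each $j\in T$, append $k$ rows with value $3e+1$ in column $j$ and value $3H$ elsewhere. The stream has at most $(d+1)\epsilon^{-2}\le n$ rows. Let $A\supseteq T$ have size $m$. No appended row is counted by $N_A(k)$, because $m\ge2$. Hence
$$N_A(k)=eB+\#\{\text{rows of table }e\text{ that vanish on }T\}.\tag{9}$$
Keep $O(r)$ independent copies of the state reached after the first $k$ rows, with total size $b$ bits. By continuing these states and taking medians, any $2^{r+1}$ prescribed counts of the form (9) can all be estimated within $\epsilon k$, with probability at least $0.99$.

*Fourier coefficients.* Write a random column of a table as $y(z)\in\{\pm1\}$, and put $\hat y(u)=B^{-1/2}\sum_zy(z)(-1)^{u\cdot z}$. Each summand is a product of the signs of at most $r+1$ columns. Expand each sign as $(-1)^x=2\cdot1\{x=0\}-1$. This expresses $\sqrt B\,\hat y(u)$ through the table counts in (9) and the known count $B$, with coefficients of total absolute value at most $3^{r+1}$.

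With probability $0.99$, we can therefore estimate $\hat y(u)$ within $3^{r+1}\epsilon H\sqrt B\le1/10$. If $\eta>1$, the same conclusion holds because $k=1$ and rounding makes the counts exact.

Let $\sigma(u)\in\{\pm1\}$ be the sign of the estimate. From $E\hat y(u)^2=1$ and $E\hat y(u)^4\le3$ we get $E|\hat y(u)|\ge1/\sqrt3$. Hence
$$E[\sigma(u)\hat y(u)]\ge0.98/\sqrt3-0.2>1/3 .$$

*Conclusion.* Collect the coefficients and signs from all tables and random columns into vectors of length $R$. Then $E\langle\sigma,\hat y\rangle\ge R/3$. Fix the algorithm's coins so that this remains true. Now $\sigma$ takes at most $2^b$ values. The Fourier transform is orthogonal, so for each fixed $\sigma$ the variable $\langle\sigma,\hat y\rangle$ is a Rademacher sum of variance $R$. The expected maximum of $2^b$ such sums is at most $\sqrt{2Rb\ln2}$. Therefore $b\ge R/13$, and one copy has $\Omega(R/r)$ bits. ∎

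### 5.4 Proof of Theorem 1

Part (b) follows from Theorems 3 and 4, since its hypothesis gives $1/\epsilon\le m/\log^3m$.

For part (a), put $\Gamma=\min\{d^{(m-1)/2},1/\epsilon\}$. If $\Gamma=1/\epsilon$, Theorem 3 gives the upper bound. Otherwise the hypothesis forces $m\le2\kappa+1$, and Theorem 2 gives it.

Theorem 5 with $r=\min(m-1,2\kappa)$ gives the lower bound $d\Gamma/\epsilon$. Theorem 4 gives the term $dm/\epsilon$ for $m\ge m_0$. For smaller $m$ that term is $O(d\Gamma/\epsilon)$. ∎

### 5.5 The role of the arrival order

The proof of Theorem 4 is unchanged if each of its two segments is shuffled at random. The quadratic cost thus arises from a single change point. Without one, it disappears.

**Proposition 1.** *If the rows arrive in uniformly random order, then $O(d(\epsilon^{-2}+\log d)\log n)$ words suffice for every $m$, with probabilities taken over the order.*

*Proof.* Put $M=\lceil20(\epsilon^{-2}+\ln d)\rceil$. Each column permanently stores every entry that is among its $8M$ smallest on arrival, with its row number. The rank of such an entry is known on arrival and is then updated exactly. At most $8dM(1+\ln n)$ entries are stored in expectation. Give up if twenty times this number is exceeded.

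For a stream of length $n'$, consider its first $n_1=\min(n',\lceil Mn'/k\rceil)$ rows. They form a uniform sample. In a given column, on average at most $M+1$ of them have final rank at most $k$. More than $8M$ do so with probability at most $\exp(-M)$, and otherwise all these entries are stored. Except with probability $d\exp(-M)$, we therefore know how many of the $n_1$ rows are counted by $N_A(k)$. Multiplying by $n'/n_1$ gives an unbiased estimate with variance at most $k^2/M$. Chebyshev's inequality completes the proof. ∎

## 6 Summary and conclusion

The memory needed for tail dependence in a high-dimensional stream is the sum of two costs. The dependence structure costs $\min\{d^{(m+1)/2}/\epsilon,\,d/\epsilon^2\}$, and the unknown marginals cost $dm/\epsilon$, both up to logarithmic factors. For large $m$ and $\epsilon\ge(\log^3m)/m$, the total is determined up to a power of $\log\log n$.

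The summaries are randomised, and their running times have not been optimised. The saving of $\log^3m$ is asymptotic and requires very large $m$. The optimal size of deterministic summaries is not settled here. Neither is the regime in which $m$ is unbounded and $\epsilon$ is smaller than every fixed power of $1/d$.

## Appendix: proof of Lemma 1

The structure is an eager q-digest (Shrivastava et al., 2004; Gupta et al., 2024) whose nodes carry hold counters.

At scale $K$, put $\alpha=\lfloor c\delta K/w\rfloor$ for a small constant $c$. All scales with $\alpha=0$ are handled exactly by storing the $O(w/\delta)$ smallest entries. For the other scales, put $\gamma=\min(\alpha,w^3)$, and mark entries independently with probability $\pi=\gamma/\alpha$. With probability at least $1-n^{-2}$, inequality (2) holds at every scale for all intervals of times and values. Assume this event.

*The tree.* We first describe the tree without deletions. Its nodes are dyadic intervals, and initially it consists of the root $[0,2^w)$. Each node has a hold counter with threshold $w^5$. An arriving entry is presented to every existing node that contains it, and is said to be *absorbed* by the deepest one. A leaf that has absorbed $\gamma$ marked entries, and is not a singleton, *splits* and acquires two children.

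By (2), every node absorbs $O(\alpha)$ entries, and every split node has absorbed at least $\alpha/2$. By (3), every counter has error $O(\alpha)$. When $\pi=1$ these facts are immediate.

To estimate $\rho(y)$, partition $[0,y]$ into its at most $w$ maximal dyadic intervals. Let $\hat\rho(y)$ be the sum of the counters of those that exist. An entry of $[0,y]$ missed by these nodes was absorbed by a node containing both $y$ and $y+1$. There are at most $w$ such nodes. For small $c$, therefore,
$$|\hat\rho(y)-\rho(y)|=O(w\alpha)\le\zeta,\qquad\text{where }\zeta=\delta K/20.\tag{10}$$

*Deletions.* Let $\tau$ be the least $y$ such that $[0,y]$ contains at least $\lceil8K/\alpha\rceil$ split nodes, or $2^w-1$ if there is no such $y$. Keep only the nodes meeting $[0,\tau]$, and keep counters only for nodes contained in $[0,\tau]$.

The value $\tau$ never increases. If $\tau<2^w-1$, it is the right endpoint of a split node. Any node containing both $\tau$ and $\tau+1$ has then already split, and needs no counter. Thus the kept part evolves exactly as it would without deletions, and (10) is available for all $y\le\tau$. Also, $\tau<2^w-1$ implies $\rho(\tau)\ge4K$.

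*Queries.* Return the largest $a\le\tau$ with $\hat\rho(a)\le k-\zeta$. Return the smallest $b\le\tau$ with $\hat\rho(b)\ge k+\zeta$, or $b=2^w-1$ if there is none. Since the entries are distinct, (10) gives
$$k-2\zeta-1\le\rho(a)\le k\le\rho(b)\le k+2\zeta+1 .$$
As $\alpha\ge1$ and $k>K/2$, we have $2\zeta+1\le\delta k$.

*Size.* At most $\lceil8K/\alpha\rceil+w$ split nodes meet $[0,\tau]$, so $O(w/\delta)$ nodes are kept. The shape of the tree takes $O(1)$ bits per node, and the counts of marks take $O(\log w)$ bits per node.

A kept counter in its second phase has seen $w^5$ marks. Each node absorbs at most $w^3$ marks, so the subtree of that counter has at least $w^2$ nodes. Each node lies in at most $w+1$ subtrees. Hence only $O(1/\delta)$ counters are in their second phase, and they take $O(w)$ bits each.

One scale thus takes $O(\delta^{-1}w\log w)$ bits. There are $O(w)$ scales, which gives $O(\delta^{-1}w\log w)$ words. ∎
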